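# How Many Outliers Can Hide in a Test Cohort? A Sharp Threshold for Semi-supervised Conformal Classification with Tree-Separable Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised conformal classifiers such as BCOPS and CSForest learn from the unlabeled test cohort and flag outliers with an empty prediction set. Han, Xu and Guan (2024) ask how much the cohort must contribute for this to succeed. We answer their question, with the exact leading constant, for outliers that a depth-$D$ tree leaf on $p$ binary features separates from all inliers. With $n$ training samples per class, $m$ test samples and per-class coverage $1-\alpha$, the critical number of outliers is
$$s^*=\frac{\log\big(p^D/(\alpha\min\{m,n\})\big)}{\log(1+n/m)}.$$
Under explicit growth conditions, no valid method beats random flagging in the worst case below $s^*$, and a weighted vote over leaves attains the minimax number $(1-\alpha+o(1))s^*$ of missed outliers. In the same regime, splitting the data in half costs at least a factor of two. With $m=n$ and several classes, treating each class separately costs a factor of order at least $1/\alpha$. On the real line, with $m=n$, $\alpha\to0$ and $\alpha n\to\infty$, the critical number is $\log_2(1/\alpha)$. CSForest with infinitely many fully grown trees attains it for one inlier class and an isolated outlier cluster, but can need order $1/\alpha$ outliers when there are two inlier classes.

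## 1 INTRODUCTION

A class that never appears in training can still be learned from the test data, provided that enough of its members appear there together. BCOPS (Guan and Tibshirani, 2022) exploits this by training classifiers to separate each labeled class from the test cohort and calibrating them on held-out data. CSForest (Han et al., 2024) changes this design in two ways. It replaces sample splitting by out-of-bag calibration, and it adds training samples from the other classes, with a weight $w$, to the forest built for each class.

The theory of Han et al. concerns coverage. They show the gain in outlier detection by experiments, and leave open how much help from the test cohort detection requires. It is therefore unclear what the two changes can be worth, and how much room remains beyond CSForest.

We study these questions when one tree leaf contains all outliers and no inliers. An oracle makes no error in this setting. The difficulty is that many other leaves contain several test inliers and no training sample purely by chance. A valid method can afford to flag some of these leaves, but not all of them. Our contributions are as follows.

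1. We introduce the clean-leaf vote. It has finite-sample coverage $1-\alpha$ under generalized label shift without splitting the data. When a member of a given finite dictionary separates the outliers, the number it misses is at most logarithmic in the dictionary size, subject to a condition on $\alpha n$ (Theorem 3.1).
2. For leaves on binary features, under the growth conditions (3), we prove a matching lower bound for every valid method. This gives the threshold $s^*$ and the minimax error on both sides of it (Theorem 3.2).
3. We bound from below the costs of sample splitting and of ignoring the other classes (Theorem 4.1). In one dimension, we show that CSForest with fully grown trees can reach the optimal threshold with one inlier class, and can be exponentially far from it with two (Theorem 4.2).

## 2 RELATED WORK

**Novelty Detection with Unlabeled Data.** Blanchard et al. (2010) reduce semi-supervised novelty detection to Neyman–Pearson classification. Liu et al. (2018) give sample sizes that suffice to threshold a given anomaly score. The closest results concern realizable learning from positive and unlabeled data. Liu et al. (2002) prove an upper bound for VC classes, and Mansouri and Ben-David (2025) prove lower bounds in terms of the VC dimension and a claw number. Those bounds treat one labeled class and total classification error, and leave logarithmic gaps. They do not determine a sharp threshold or the effect of a coverage constraint.

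**Conformal Outlier Detection.** Marandon et al. (2024) learn scores from the test data and analyze the power of empirical risk minimization. Lee and Ren (2025) avoid sample splitting through full conformal inference. Mary and Roquain (2022) study how many calibration samples are needed for given scores. Our main lower bound applies to all valid procedures, however their scores are learned. The $1/\alpha$ cost in Theorem 4.1 resembles the trade-off between rejections and errors found by Goldwasser et al. (2020) for arbitrary test examples.

**Techniques.** Our weights are those of the exponential mechanism (McSherry and Talwar, 2007). The coverage proof combines their stability, in the spirit of Dwork et al. (2015), with the Occam bound of Blumer et al. (1987). The lower bound uses the classical truncated second-moment method, organized by overlaps of sets as in Addario-Berry et al. (2010). The identification of fully grown one-dimensional forests with bagged nearest neighbors is also known; see Biau and Devroye (2010).

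## 3 THE NUMBER OF HIDDEN OUTLIERS

We observe $n$ independent training samples from each of $K$ class distributions $P_1,\dots,P_K$. Independently, we observe test samples $x_1,\dots,x_m$, drawn i.i.d. from the generalized label shift (GLS) model
$$\sum_{k=1}^K\tilde\pi_kP_k+\delta Q,\qquad \sum_{k=1}^K\tilde\pi_k+\delta=1.$$
Their labels $y_i\in\{1,\dots,K,R\}$ are hidden, and $R$ marks an outlier drawn from $Q$. A possibly randomized method uses all the data to output sets $\hat C_i\subseteq\{1,\dots,K\}$. It is *valid at level $\alpha$* if
$$\mathbb P[k\in\hat C_i\mid y_i=k]\ge1-\alpha \tag{1}$$
for every GLS instance, every $i$, and every $k$ with $\tilde\pi_k>0$. Han et al. prove that CSForest run at nominal level $\alpha/2$ satisfies (1).

Sample $i$ is *flagged* if $\hat C_i=\emptyset$. Let $U$ be the number of outliers that are not flagged. Given a family $\mathcal H$ of sets, an instance is *$\mathcal H$-separable* if some $h^*\in\mathcal H$ has $Q(h^*)=1$ and $P_k(h^*)=0$ for all $k$. Define
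$$\mathcal V=\inf_{\text{valid methods}}\ \sup_{\mathcal H\text{-separable instances}}\mathbb E[U].$$
Define $\mathcal V(\delta)$ in the same way, with the outlier proportion fixed at $\delta$. Validity is always required on all instances, separable or not.

### 3.1 The Clean-Leaf Vote

Let $\mathcal H$ be a finite family containing $\emptyset$. We call its members leaves and put $L=1+\log|\mathcal H|$. A leaf is *clean* if it contains no training sample of any class.

> **Algorithm 1: Clean-leaf vote**
>
> **Input:** the data, $\mathcal H$, a level $\alpha$, and $\gamma>1$ (by default $\gamma=1+n/m$).
>
> 1. Give each clean leaf $h$ the weight $\gamma^{N(h)}$, where $N(h)$ is the number of test samples in $h$.
> 2. Let $v_i$ be the fraction of the total weight carried by leaves containing $x_i$.
> 3. Put $a=\gamma L/(\alpha n)$. Output $\hat C_i=\emptyset$ if $v_i\ge a$, and $\hat C_i=\{1,\dots,K\}$ otherwise.

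**Theorem 3.1.** *Algorithm 1 is valid at level $\alpha$. If $a<1$ and $\gamma\le1+n/m$, then on every $\mathcal H$-separable instance*
$$\mathbb E[U]\le\frac{\log(1+a|\mathcal H|)}{(1-a)\log\gamma}. \tag{2}$$

The bound does not depend on $K$, on $\delta$, or on the label shift. To classify inliers as well, one can intersect the output with that of any valid classifier, including CSForest. The two levels add, and $U$ cannot increase.

### 3.2 The Sharp Threshold

Let the feature space be $\{0,1\}^p$. Let $\mathcal H_D$ consist of $\emptyset$ and all sets obtained by fixing at most $D$ coordinates, that is, all leaves of trees of depth at most $D$. Write
$$\nu=\min\{m,n\},\qquad \Lambda=\log\frac{p^D}{\alpha\nu},\qquad s^*=\frac{\Lambda}{\log(1+n/m)}.$$
We consider sequences of problems along which
$$(D\log p)^2=o(\alpha\nu),\qquad D\log(2D)+\log\log p=o(\Lambda),\qquad s^*\to\infty. \tag{3}$$
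For example, (3) holds when $\alpha$ is fixed, $m=p=n$ and $2\le D\le\log n$. The number of classes is unrestricted.

**Theorem 3.2.** *Let $\mathcal H=\mathcal H_D$ and $\alpha\le1/2$, and assume (3). Then*
$$\mathcal V=(1-\alpha+o(1))\,s^*.$$
*Moreover, if $\delta m/s^*\to c\in(0,\infty)$, then*
$$\mathcal V(\delta)=(1-\alpha+o(1))\min\{\delta m,\ s^*\}.$$
*Both values are attained by running Algorithm 1 at level $\alpha/L$ and also flagging each sample independently with probability $\alpha-\alpha/L$.*

For $c\le1$, the best worst-case detection rate is thus $\alpha+o(1)$, the rate of random flagging. For $c>1$, the missed fraction decays as $(1-\alpha)/c$. The random flags serve only to obtain the factor $1-\alpha$.

**Remark 3.3.** The critical outlier *proportion* is $s^*/m=\Lambda/[m\log(1+n/m)]$. It equals $\Lambda/(n\log2)$ at $m=n$ and never falls below $\Lambda/n$. Once the cohort is as large as one training class, further test samples lower this proportion by at most $31\%$.

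## 4 CONSEQUENCES FOR BCOPS AND CSFOREST

We use the minimax value as a benchmark for three questions.

- **Q1.** What does sample splitting cost?
- **Q2.** What does it cost to ignore the other classes' training samples?
- **Q3.** Does CSForest itself reach the threshold?

### 4.1 Sample Splitting and Class-by-Class Training

A *split method* halves each training class and the test cohort, independently of the data. For a test sample $x_i$ and a class $k$, it fits an arbitrary score $\hat s$ using one half of the training data and the half of the cohort not containing $x_i$. It drops label $k$ only if
$$\frac{1+\#\{x\text{ in the other half of class }k:\ \hat s(x)\le\hat s(x_i)\}}{n/2+1}\le\alpha.$$

A *class-by-class method* decides whether $k\in\hat C_i$ using only the training samples of class $k$, the test cohort and independent randomness. BCOPS is of both kinds. CSForest with $w=0$ is class-by-class.

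**Theorem 4.1.** *Assume the conditions of Theorem 3.2.*

*(a) For even $n$ and $m$, every split method has $\mathbb E[U]\ge(2-o(1))\mathcal V$ on some $\mathcal H_D$-separable instance.*

*(b) If $K\ge2$, $m=n$ and $\alpha\le1/4$, every valid class-by-class method has*
$$\mathbb E[U]\ge(1-o(1))\frac{\Lambda}{4\alpha}=(1-o(1))\frac{\log2}{4\alpha(1-\alpha)}\,\mathcal V$$
*on some $\mathcal H_D$-separable instance.*

Both restrictions that CSForest removes from BCOPS therefore carry a cost, whichever learner is used. For small $\alpha$, the bound for the second is much larger.

### 4.2 CSForest on the Real Line

We recall how CSForest treats class $k$. It grows a binomial number of trees, with $\tilde B$ trials and success probability $(1-\frac1{n+1})^n$. Each tree is trained on independent bootstrap samples of class $k$, of the test cohort, and of the other classes. The cohort is treated as a class of its own, and $w$ controls the size of the third sample.

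For a test sample $x_i$ and a class-$k$ training sample $z$, both points are scored by their share of votes for $k$ among the trees that used neither. Label $k$ is kept if
$$\frac{1+\#\{z:\ \text{score of }x_i\ge\text{score of }z\}}{n+1}\ge\alpha. \tag{4}$$
A sample $z$ with no such tree is omitted from the calibration. We assume that trees are grown until their leaves are pure, with cuts at midpoints between adjacent in-bag values.

Call an instance on $\mathbb R$ *isolated* if its distributions have no atoms and the diameter of the support of $Q$ is less than its distance from the support of every $P_k$.

**Example 1.** Let $K=2$, $\tilde\pi_2=1-\delta$, and
$$P_1=4\alpha\,\mathrm{Unif}[0,1]+(1-4\alpha)\,\mathrm{Unif}[3,4],\qquad P_2=\mathrm{Unif}[0,1],\qquad Q=\mathrm{Unif}[6,7].$$
This instance is isolated, and the oracle of Han et al. (Proposition 3.1) flags every outlier.

**Theorem 4.2.** *Let $\mathcal H$ be the intervals of $\mathbb R$. Suppose $m=n$, $\alpha\to0$ and $\alpha n\to\infty$, and fix $\eta\in(0,1)$.*

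*(a) For any $K$, $\mathcal V=(1+o(1))\log_2(1/\alpha)$. For $K=1$, every valid method misses an expected fraction $1-o(1)$ of the outliers on some isolated instance with $\delta n\sim(1-\eta)\log_2(1/\alpha)$.*

*(b) Let $K=1$, and take $\tilde B\to\infty$ for each $n$. On every isolated instance with $\delta n\ge(1+\eta)\log_2(1/\alpha)$, CSForest flags a given outlier with probability $1-o(1)$.*

*(c) In Example 1 with $\delta n=o(1/\alpha)$, CSForest flags a given outlier with probability $o(1)$. This holds for every $w\ge0$ and for $\tilde B\to\infty$ at any rate.*

Running CSForest at nominal level $\alpha/2$ changes neither rate. By (a) and (b), its threshold for one class and isolated outliers cannot be improved even in the leading constant. By (a) and (c), its threshold for two classes can be improved from order at least $1/\alpha$ to $\log_2(1/\alpha)$.

The failure in (c) comes from the score. The class-1 samples in $[0,1]$ are surrounded by test samples of class 2, so they receive no more votes than the outliers do. They use up the whole error budget of class 1.

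## 5 DISCUSSION

For tree-separable outliers in the regimes above, we determined to first order how many outliers can escape a valid semi-supervised classifier. The answer supports both design changes in CSForest. It also shows that adding other classes to the forest is not enough. Algorithm 1 uses them to discard leaves that known classes already explain, whereas CSForest lets them compete for votes.

**Future Work.** Our lower bounds remain true for any larger model that contains the separable one, but our power guarantees require exact separation. Condition (3) also excludes very small cohorts. Bound (2) still applies to them with a smaller $\gamma$ when $\alpha n>L$, but we have not shown it to be sharp there. Finally, Algorithm 1 enumerates the leaves, and we have not tested it empirically. Whether greedily grown trees can attain $s^*$ is open.

## References

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics*.

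Biau, G. and Devroye, L. (2010). On the layered nearest neighbour estimate, the bagged nearest neighbour estimate and the random forest method in regression and classification. *Journal of Multivariate Analysis*.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *JMLR*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Information Processing Letters*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.

Guan, L. and Tibshirani, R. (2022). Prediction and outlier detection in classification problems. *JRSS B*.

Han, Y., Xu, M., and Guan, L. (2024). Conformalized semi-supervised random forest for classification and abnormality detection. *AISTATS*. arXiv:2302.02237.

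Lee, J. and Ren, Z. (2025). Full-conformal novelty detection. arXiv:2501.02703.

Liu, B., Lee, W. S., Yu, P. S., and Li, X. (2002). Partially supervised classification of text documents. *ICML*.

Liu, S., Garrepalli, R., Dietterich, T., Fern, A., and Hendrycks, D. (2018). Open category detection with PAC guarantees. *ICML*.

Mansouri, F. and Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

Marandon, A., Lei, L., Mary, D., and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electronic Journal of Statistics*.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

## A PROOFS

Throughout, $S$ denotes the number of outliers in the test cohort.

### A.1 Proof of Theorem 3.1

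**Coverage.** Let $v_i^-$ be the vote for $x_i$ when $x_i$ is left out of the counts $N(h)$. Restoring it multiplies the numerator by $\gamma$ and does not decrease the denominator. Hence $v_i\le\gamma v_i^-$.

Given $y_i=k$, the sample $x_i\sim P_k$ is independent of the other data. The conditional mean of $v_i^-$ given those data is therefore at most $W=\max_{h\text{ clean}}P_k(h)$. A union bound gives $\mathbb P[W>t]\le\min\{1,|\mathcal H|e^{-nt}\}$, and integrating gives $\mathbb E W\le L/n$. By Markov's inequality,
$$\mathbb P[v_i\ge a\mid y_i=k]\le\frac{\gamma L}{na}=\alpha.$$

**Missed outliers.** Let $N_0(h)$ count the test inliers in $h$, and let $U(h)$ count the missed outliers in $h$. Put
$$Z=\sum_{h\text{ clean}}\gamma^{N(h)},\qquad Z_0=\sum_{h\text{ clean}}\gamma^{N_0(h)}.$$
Suppose $U\ge1$. Almost surely, $h^*$ is clean and contains every outlier, including a missed one. Thus $\gamma^S/Z<a$.

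Under the probability weights $\gamma^{N(h)}/Z$, the mean of $U(h)$ is the sum of the votes of the missed outliers, which is at most $aU$. Also $N(h)-U(h)\le N_0(h)+S-U$. Jensen's inequality gives
$$\gamma^{-aU}\le\frac1Z\sum_{h\text{ clean}}\gamma^{N(h)-U(h)}\le\frac{\gamma^{S-U}Z_0}{Z}\le a\gamma^{-U}Z_0.$$
So $\gamma^{(1-a)U}\le1+aZ_0$, and this also holds when $U=0$.

Since $m(\gamma-1)\le n$, each leaf contributes to $\mathbb EZ_0$ the amount
$$\prod_k(1-P_k(h))^n\Big(1+(\gamma-1)\sum_k\tilde\pi_kP_k(h)\Big)^m\le\exp\Big(\sum_kP_k(h)\big[m(\gamma-1)\tilde\pi_k-n\big]\Big)\le1.$$
Therefore $\mathbb E\gamma^{(1-a)U}\le1+a|\mathcal H|$. A second use of Jensen's inequality proves (2). ∎

### A.2 Two Testing Lemmas

Put $\gamma=1+n/m$, and let $\delta=\gamma\varepsilon\le1/2$. Let $P_0$ be a distribution and $h_1,\dots,h_J$ sets of $P_0$-mass $\varepsilon$. Write
$$P^j=P_0(\cdot\mid h_j^c),\qquad Q^j=P_0(\cdot\mid h_j),\qquad\theta_{jl}=Q^j(h_l).$$
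We compare the following laws for $n$ training samples and $m$ test samples, all independent.

- Under $\mathbb P_0$, every sample has law $P_0$.
- Under $\mathbb P_j$, the training samples have law $P^j$, the sample $x_1$ has law $Q^j$, and $x_2,\dots,x_m$ have law $(1-\delta)P^j+\delta Q^j$.

**Lemma A.1.** *Suppose every $\theta_{jl}$ lies in $\{0\}\cup[\varepsilon,1]$. For $u\ge1$, set $t=(1+2\delta)u-1$ and*
$$\beta=\mathbb P[1+\mathrm{Bin}(m-1,\delta)>u],\qquad\chi=\frac1{J^2}\sum_{j,l}\frac{\theta_{jl}}\varepsilon\big(1+(\gamma-1)\theta_{jl}\big)^t.$$
*Every $[0,1]$-valued test $\varphi$ with $\mathbb E_0\varphi\le\alpha$ satisfies*
$$\frac1J\sum_j\mathbb E_j\varphi\le\alpha+\beta+\sqrt{\alpha(\chi-1+2\beta)}.$$

*Proof.* Let $\ell_j=d\mathbb P_j/d\mathbb P_0$ and $\xi_j=(\mathbf 1_{h_j}-\varepsilon)/(1-\varepsilon)$. Then $\ell_j$ is a product of the factors $1-\xi_j$ for each training sample, $\mathbf 1_{h_j}/\varepsilon$ for $x_1$, and $1+(\gamma-1)\xi_j$ for each other test sample.

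Let $N_j$ count the test samples in $h_j$, and put $\bar\ell=J^{-1}\sum_j\ell_j\mathbf 1\{N_j\le u\}$. Then $\mathbb E_0\bar\ell=1-\beta$ and
$$\mathbb E_0\bar\ell^2\le J^{-2}\sum_{j,l}\mathbb E_j\big[\ell_l\mathbf 1\{N_j\le u\}\big].$$

Fix $j,l$ and write $\theta=\theta_{jl}$. The corresponding term vanishes if $\theta=0$. Otherwise $\xi_l$ has mean $r=(\theta-\varepsilon)/(1-\varepsilon)\in[0,\theta]$ under $Q^j$. Under $P^j$ it has mean $-y$, where $y=r\varepsilon/(1-\varepsilon)\le2\varepsilon\theta$. Given which test samples lie in $h_j$, the $\mathbb P_j$-mean of $\ell_l$ is
$$\frac\theta\varepsilon(1+y)^n\big(1+(\gamma-1)r\big)^{N_j-1}\big(1-(\gamma-1)y\big)^{m-N_j}\le\frac\theta\varepsilon\big(1+(\gamma-1)\theta\big)^{N_j-1}e^{(\gamma-1)yN_j},$$
where we used $(\gamma-1)m=n$. Since $\log(1+x)\ge x/\gamma$ on $[0,\gamma-1]$,
$$(\gamma-1)y\le2\delta(\gamma-1)\theta/\gamma\le2\delta\log\big(1+(\gamma-1)\theta\big).$$
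It follows that $\mathbb E_0\bar\ell^2\le\chi$, so $\mathbb E_0(\bar\ell-1)^2\le\chi-1+2\beta$. Finally,
$$J^{-1}\sum_j\mathbb E_j\varphi\le\beta+\mathbb E_0\varphi+\mathbb E_0[\varphi(\bar\ell-1)],$$
and the Cauchy–Schwarz inequality completes the proof. ∎

**The tree construction.** Choose $D$ disjoint blocks of $q=\lfloor p/D\rfloor$ coordinates. Under $P_0$, let all coordinates be independent Bernoulli$(\varepsilon^{1/D})$ variables. For each choice of one coordinate per block, take the leaf on which the chosen coordinates all equal 1. This gives $J=q^D$ leaves of mass $\varepsilon$. The vector $\mathbf 0$ lies in none of them, and the vector $\mathbf 1$ lies in all of them.

**Lemma A.2.** *Let $\alpha\le1$, assume (3), and let $\delta m/s^*\to c\in(0,1)$. In the tree construction, uniformly over tests with $\mathbb E_0\varphi\le\alpha$,*
$$J^{-1}\sum_j\mathbb E_j\varphi\le\alpha+o(1).$$

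*Proof.* By (3), $\Lambda\to\infty$, and eventually $\Lambda\le D\log p$ and $q\ge p/(2D)$. Since $m\log\gamma\ge\nu\log2$, we have $\delta=O(\Lambda/\nu)$, and hence $\Lambda\delta\to0$. Also $\delta\ge1/\nu$ eventually. For $m\le n$ this follows from $s^*\to\infty$, and for $m\ge n$ it follows from $s^*/m\ge\Lambda/n$.

Apply Lemma A.1 with $u=c's^*$, where $c<c'<1$. Chebyshev's inequality gives $\beta\to0$. It remains to show $\alpha(\chi-1)\le o(1)$.

Two independent uniformly chosen leaves share $b\sim\mathrm{Bin}(D,1/q)$ coordinates, and then $\theta=\varepsilon^{1-b/D}$. The function $x\mapsto\log(1+(\gamma-1)\varepsilon^{1-x})$ is convex. Comparing it with its values at 0 and 1 gives
$$1+(\gamma-1)\theta\le\big(1+(\gamma-1)\varepsilon\big)\gamma^{b/D}.$$
Averaging over $b$,
$$\chi\le A\,(1+z^{1/D})^D,\qquad A=\big(1+(\gamma-1)\varepsilon\big)^t,\qquad z=\frac{\gamma^t}{J\varepsilon}=\frac{\gamma^{(1+2\delta)u}}{J\delta}.$$
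Using $(\gamma-1)/\gamma\le\log\gamma$, we get $\log A\le2u\delta\log\gamma\le2\Lambda\delta\to0$. Moreover, eventually
$$\alpha z\le\frac{\alpha\nu(2D)^D}{p^D}e^{(1+2\delta)c'\Lambda}\le e^{-(1-c')\Lambda/2}.$$
Since $\Lambda/(D\log(2D))\to\infty$, this implies $D(\alpha z)^{1/D}\to0$. Expanding the binomial and using $\alpha\le\alpha^{b/D}$ for $1\le b\le D$, we conclude that
$$\alpha(\chi-1)\le A-1+A\big[(1+(\alpha z)^{1/D})^D-1\big]\to0.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Upper bounds.** The stated method is valid by Theorem 3.1 and a union bound. We have $p\le|\mathcal H_D|\le(3p)^D$, so $L\to\infty$ and $L=O(D\log p)$. At level $\alpha/L$, the threshold of Algorithm 1 satisfies
$$a=\frac{\gamma L^2}{\alpha n}\le\frac{2L^2}{\alpha\nu}\to0,$$
and
$$\log(1+a|\mathcal H_D|)\le\Lambda+D\log3+2\log L+O(1)=(1+o(1))\Lambda.$$
By (2), Algorithm 1 misses at most $\min\{\delta m,(1+o(1))s^*\}$ outliers in expectation. The random flags multiply this by $1-\alpha+\alpha/L$.

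**Lower bound for $c<1$.** Fix a valid method and use the tree construction. Let classes $2,\dots,K$ be point masses at $\mathbf 0$ with test proportion zero. Define instance $j$ by $P_1=P^j$, $Q=Q^j$ and $\tilde\pi_1=1-\delta$. It is separated by $h_j$. Given $y_1=R$, its class-1 training samples and test cohort have law $\mathbb P_j$.

Let $\varphi$ be the probability, given the data, that $1\notin\hat C_1$. Validity on the instance $P_1=P_0$, $\tilde\pi_1=1$ gives $\mathbb E_0\varphi\le\alpha$. By Lemma A.2, an outlier in position 1 keeps label 1 with probability at least $1-\alpha-o(1)$, on average over $j$. The same holds for every position. Summing over positions, some instance has $\mathbb E[U]\ge(1-\alpha-o(1))\delta m$. Letting $c\uparrow1$ also gives the lower bound on $\mathcal V$.

**Lower bound for $c\ge1$.** Fix $c_0\in(0,1)$, put $\delta_0=c_0s^*/m$, and define $\kappa$ by $1-\delta=(1-\kappa)(1-\delta_0)$. Eventually $0\le\kappa\le\delta$, and $\delta\to0$. Take the instances above with proportion $\delta_0$, and independently replace each test sample by the outlier $\mathbf 1$ with probability $\kappa$. The new instances are separable and have outlier proportion $\delta$.

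The same replacement turns the instance $P_1=P_0$ into another GLS instance, on which the method is valid. So Lemma A.2 applies to the test that performs the replacement on $x_2,\dots,x_m$ and then checks whether $1\notin\hat C_1$. Counting only unreplaced outliers, some instance has
$$\mathbb E[U]\ge(1-\alpha-o(1))(1-\kappa)c_0s^*.$$
Let $c_0\uparrow1$. ∎

### A.4 Proof of Theorem 4.1

**(a)** Fix $c,\eta\in(0,1)$. Use the tree construction with sample sizes $(n/2,\,m/2+1)$ and level $(1+\eta)\alpha$. These parameters satisfy (3), and their threshold is $(1+o(1))s^*$. Choose $\delta$ with $\delta(m/2+1)=cs^*$, and take the instances from the case $c<1$ of Section A.3.

The data of this smaller problem are $x_1$ and the samples used to fit its class-1 score $\hat s$. Define
$$F=P_0\{x:\hat s(x)\le\hat s(x_1)\},\qquad\varphi=\mathbf 1\{F\le(1+\eta)\alpha\}.$$
Under $\mathbb P_0$, the sample $x_1\sim P_0$ is independent of $\hat s$, so $\mathbb E_0\varphi\le(1+\eta)\alpha$. By Lemma A.2, $\varphi=0$ with average $\mathbb P_j$-probability at least $1-(1+\eta)\alpha-o(1)$.

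On that event, each calibration sample from $P^j$ independently has score at most $\hat s(x_1)$ with probability at least $(1+\eta)\alpha-\varepsilon$. Here $\varepsilon=O(\Lambda/\nu)=o(\alpha)$ and $\alpha n\to\infty$. By Chebyshev's inequality, label 1 is then kept with probability $1-o(1)$. Summing over all $m$ positions, some instance has
$$\mathbb E[U]\ge\big(1-(1+\eta)\alpha-o(1)\big)\,2cs^*.$$
Let $c\uparrow1$ and $\eta\downarrow0$, and apply Theorem 3.2.

**(b)** Put $n'=\lceil2\alpha n+(\alpha n)^{2/3}\rceil$. Use the tree construction with $n'$ training samples, $n$ test samples and level $1/2$. These parameters satisfy (3), and their threshold is
$$s'=\frac{\Lambda+o(1)}{\log(1+n'/n)}\ge(1-o(1))\frac\Lambda{2\alpha}.$$
Take $\delta n=cs'$ with $c\in(0,1)$. Define instance $j$ by
$$P_1=2\alpha P^j+(1-2\alpha)\Delta_{\mathbf 0},\qquad P_2=P^j,\qquad Q=Q^j,\qquad\tilde\pi_2=1-\delta,$$
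where $\Delta_{\mathbf 0}$ is the point mass at $\mathbf 0$. Any further classes equal $\Delta_{\mathbf 0}$. This instance is separated by $h_j$.

Now replace $P^j$ by $P_0$, remove the outliers, and apply (1) to class 1 with $\tilde\pi_1\downarrow0$ and $\tilde\pi_2=1-\tilde\pi_1$. In the limit, when $x_1\sim P_1$ and $x_2,\dots,x_n\sim P_0$, label 1 is dropped from $\hat C_1$ with probability at most $\alpha$. Since $P_1\ge2\alpha P_0$, this probability is at most $1/2$ when $x_1\sim P_0$.

Construct a test from $n'$ training samples as follows. Select each of $n$ positions independently with probability $2\alpha$. If more than $n'$ are selected, which has probability $o(1)$, output 0. Otherwise fill the selected positions with distinct training samples and the remaining positions with $\mathbf 0$. Use the result as class 1, and output 1 if the method drops label 1 from $\hat C_1$. This is well defined because the method is class-by-class.

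The test has $\mathbb E_0\varphi\le1/2$. Under $\mathbb P_j$, it reproduces the method's decision on instance $j$ given $y_1=R$, except with probability $o(1)$. Lemma A.2 and a sum over positions give $\mathbb E[U]\ge(1/2-o(1))cs'$ for some $j$. Let $c\uparrow1$. ∎

### A.5 Proof of Theorem 4.2

Write $\lambda=\log_2(1/\alpha)$, so that $\lambda\to\infty$ and $\lambda=O(\log n)$.

**(a) Lower bound.** Put $J=\lceil2n/((1-\eta)\lambda)\rceil$ and $h_j=[3j,3j+1]$, and let $P_0$ be uniform on the union of these intervals. Then $\varepsilon=1/J$, $\gamma=2$ and $\delta n\sim(1-\eta)\lambda$.

In Lemma A.1 take $u=(1-\eta/2)\lambda$. Then $\beta\to0$ and $\alpha\chi=\alpha2^t\to0$, so every level-$\alpha$ test has average power $o(1)$. The reduction in Section A.3 gives an instance with $\mathbb E[U]\ge(1-o(1))\delta n$. For $K=1$, this instance is isolated. Letting $\eta\downarrow0$ gives $\mathcal V\ge(1-o(1))\lambda$.

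**(a) Upper bound.** Break ties between samples using independent uniform variables. For a test sample $x_i$, let $A_i$ consist of $x_i$ and all training samples. The *window* of $z\in A_i$ is the open interval between its two neighbors in $A_i$, unbounded if a neighbor is missing. Let $g(z)$ count the test samples other than $x_i$ in this window. Drop label $k$ if
$$1+\#\{z\text{ in training class }k:\ g(z)\ge g(x_i)\}\le\alpha(n+1).$$
Given $y_i=k$, these $n+1$ scores are exchangeable. The method is therefore valid.

Consider a separable instance, and condition on which test samples are outliers. Let $x_i$ be an outlier and suppose $r=S-1\ge2$. Then $g(x_i)\ge r$. At most two training samples have outliers in their windows. Let $T$ count the other training samples with $g(z)\ge r$. If there are no test inliers, $T=0$.

Otherwise the test inliers are i.i.d. from $\bar P=\sum_k\tilde\pi_kP_k/(1-\delta)$. The training data contain a subsample of $n$ i.i.d. draws from $\bar P$: draw $n$ labels with these proportions, and each time take the next unused sample of that class. Merge this subsample with the test inliers in increasing order. Call a test inlier a *start* if the next $r-1$ points exist and at most one of them is a training sample.

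There are at most $n$ test inliers. By exchangeability and a union bound, each is a start with probability at most $(r-1)2^{-(r-2)}$. The leftmost test inlier in each window counted by $T$ is a start, and it lies in at most two windows. Hence $\mathbb ET\le8nr2^{-r}$.

If $x_i$ is missed, then $T>\alpha(n+1)-3\ge\alpha n/2$ for large $n$. Markov's inequality gives
$$\mathbb E[U\mid S]\le S\min\{1,\ 32S2^{-S}/\alpha\},$$
which also holds trivially for $S\le2$. The right side is at most $(1+o(1))\lambda$, uniformly in $S$.

**The trees in (b) and (c).** The leaves are pure intervals whose endpoints are midpoints of adjacent in-bag values. Each tree therefore predicts the label of the nearest in-bag point.

Fix an outlier $x_i$ and a class-1 training sample $z$. Given that a tree uses neither, its class-1 and test bootstraps are independent, each consisting of $n$ draws from the remaining $n-1$ samples. Let $\sigma_i$ and $\sigma_z$ be the probabilities, given the data, that such a tree votes for class 1 at $x_i$ and at $z$. A given set of $r$ other test samples is entirely out of bag with probability
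$$\Big(1-\frac r{n-1}\Big)^n\le e^{-r}.$$
Let $r_z$ count the test samples other than $x_i$ that are closer to $z$ than its nearest other class-1 training sample.

**(b)** Put $r=\lceil(1+\eta/3)\lambda\rceil$. With probability $1-o(1)$, we have $S-1\ge(1+2\eta/3)\lambda$. By isolation, a vote for class 1 at $x_i$ requires all other outliers to be out of bag. Thus $\sigma_i\le e^{-(S-1)}$.

A tree votes for class 1 at $z$ if the nearest other training sample is in the bag and the $r_z$ closer test samples are not. Since $r^2/n\to0$, every $z$ with $r_z<r$ eventually satisfies
$$\sigma_z\ge(1-e^{-1})\Big(1-\frac r{n-1}\Big)^n\ge e^{-r-1}>\sigma_i.$$
As $\tilde B\to\infty$, the scores converge to $\sigma_z$ and $\sigma_i$, so these samples are not counted in (4).

Outliers contribute to $r_z$ only for the at most two training samples adjacent to the support of $Q$. For any $z$, exchangeability shows that inliers contribute $r$ or more with probability at most $2^{-r}$. The expected number of $z$ with $r_z\ge r$ is thus at most $2+n2^{-r}=o(\alpha n)$. By Markov's inequality, (4) fails with probability $1-o(1)$, and $x_i$ is flagged.

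**(c)** Choose integers $r$ with $\delta n+1=o(r)$ and $\alpha r\to0$. Then $r=o(n)$. Let $n_1$ count the class-1 training samples in $[0,1]$. With probability $1-o(1)$,
$$S\le r/4\qquad\text{and}\qquad3\alpha n\le n_1\le5\alpha n.$$
Condition on labels and mixture components for which these bounds hold, and fix one such sample $z\in[0,1]$.

The other class-1 training samples in $[0,1]$ and the $n-S\ge n/2$ test inliers are i.i.d. uniform. A union bound over the $r$ of these points nearest to $z$ gives
$$\mathbb P[r_z<r]\le\frac{rn_1}{n-S}\le10\alpha r\to0.$$
When $r_z\ge r$, we have $\sigma_z\le e^{-r}$.

A tree votes for class 1 at $x_i$ whenever its bag contains no outlier and at least one point of $[3,4]$. For large $n$, this gives $\sigma_i\ge\frac12e^{-2S}\ge\frac12e^{-r/2}$. Neither bound depends on which class-2 training samples are in the bag, so neither depends on $w$.

Given the data and the set of trees that use neither $x_i$ nor $z$, those trees are i.i.d. This set is nonempty with probability $1-o(1)$, because $\tilde B\to\infty$. Suppose $r_z\ge r$. Among the trees that vote for class 1 at exactly one of the two points, each favors $z$ with probability at most
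$$\frac{\sigma_z}{\sigma_i-\sigma_z}\le4e^{-r/2}.$$
The score of $z$ exceeds that of $x_i$ only if more than half of these trees favor $z$. By Markov's inequality, this has probability at most $8e^{-r/2}$.

Each of the $n_1$ samples is therefore counted in (4) with probability $1-o(1)$. By Markov's inequality again, with probability $1-o(1)$ at least $n_1/2\ge3\alpha n/2$ of them are counted. Omitting other samples from the calibration can only reduce the denominator. Hence (4) holds, label 1 is kept, and $x_i$ is not flagged. ∎
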